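# Beyond 1 − 1/e via Coalition Exchanges: Multi-Agent Maximization of Local Submodular Utilities and Planar Disk Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensor placement by a heterogeneous team is usually posed as the maximization of a monotone submodular function over a partition matroid. Continuous greedy algorithms attain the ratio $1-1/\mathrm e\approx0.6321$, which is optimal for general submodular functions. We show that this ratio can be exceeded in two standard sensing models.

In the first, the utility is a sum of monotone submodular terms, one per cell of a grid of fixed dimension. Each policy affects only neighboring cells, and a bounded number of policies saturates any cell. Here local search over coalitions of constant size attains $2/3-\varepsilon$ under every matroid constraint. The constant $2/3$ is the exact worst case for placements that such coalitions cannot improve.

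In the second, the utility is the weight of the points covered by disks in the plane, and each agent picks one disk from its own list. With no restriction on radii, sites or weights, a deterministic polynomial-time algorithm attains $0.633$. Exceeding $15/16$ in this model is NP-hard, even on a line.

## 1 Introduction

Mobile sensors in a team often differ in what they can observe and where they can go. When each agent has a finite set of policies, deploying the team amounts to solving

$$\max_{\mathcal R\in\mathcal I} f(\mathcal R),\tag{1}$$

where $f$ is monotone and submodular and $\mathcal I$ is the partition matroid that allows one policy per agent. The example that motivates Rezazadeh and Kia [1] is typical. Each agent carries a disk sensor of its own radius and has its own list of admissible sites, and $f$ counts the observed points of interest.

The sequential greedy algorithm and single-exchange local search solve (1) within $1/2$ [4]. The continuous greedy algorithm attains $1-1/\mathrm e$ [5], and [1, 2, 3] implement it over a network. No polynomial-time algorithm does better on general coverage functions unless P = NP [6]. The hard instances, however, have no spatial structure. This leaves open whether $1-1/\mathrm e$ is the right target for sensor placement itself.

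For interchangeable agents, that is, under a cardinality constraint, geometry is known to help. Chaplick et al. [7] give an approximation scheme for disks. Bhore, Chan and Manurangsi [8] obtain $1-1/\mathrm e+\Omega(1)$ for all set systems of linear 2-shallow cell complexity.

Agent-specific lists change the problem, because they couple distant parts of the field. The standard linear relaxation then has integrality gap $1-1/\mathrm e$ already for the nested sets of the firefighter problem on trees [9], although that particular problem has an approximation scheme [10]. Better ratios are known for curvature below one (see [2]) and for points that lie in few sets [12], but they tend to $1-1/\mathrm e$ as these parameters grow. When the field consists of isolated cells, (1) is a submodular welfare problem, for which Feige and Vondrák [11] use demand queries to gain a very small absolute constant. We know of no earlier ratio above $1-1/\mathrm e$ for disks under a partition matroid.

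In this paper we prove the following.

- **Local utilities.** Suppose that the utility has bounded range in a space of fixed dimension and that a bounded number of sensors saturates each cell (Definition 4.1). Then exchanges of constantly many policies attain $2/3-\varepsilon$ under any matroid constraint, using only value and independence oracles (Theorem 5.1). This covers the grid deployment studied numerically in [1], for fields and teams of any size.
- **Arbitrary disks.** For planar disk coverage with one disk per agent, and no further assumption, the ratio $0.633$ is attainable in deterministic polynomial time (Theorem 5.2).
- **Limits.** No fixed coalition size guarantees more than $2/3$ for every stable placement (Proposition 5.1). Disk coverage is NP-hard to approximate above $15/16$ (Proposition 5.2).

The proofs use the shifted grids of Hochbaum and Maass [13], planar exchange graphs as in Mustafa and Ray [14], and a potential of the kind introduced by Filmus and Ward [15]. There are two new ingredients. One is an exchange that simultaneously evacuates and refills a region. The other is a concave program that searches coalitions of unbounded size.

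Sections 2 and 3 give notation and background, and Section 4 defines the two models. Section 5 presents the algorithms and their guarantees, and Section 6 works out an example. The main proofs are in Appendix A and the auxiliary results in Appendix B.

## 2 Notation

Sets are written in calligraphic font, and $\mathbb 1[\cdot]$ is the indicator of a statement. For weights $\omega$ on a finite set, $\omega(\mathcal B)=\sum_{p\in\mathcal B}\omega(p)$. The ground set of policies is $\mathcal P$, with $n=|\mathcal P|$, and $\mathrm{OPT}$ is the optimal value of (1). The diameter of a graph $\mathcal G$ is $d(\mathcal G)$. Disks and balls are closed, and numerical input is rational.

## 3 Submodular Functions and Matroids

Let $\Delta_f(p\,|\,\mathcal R)=f(\mathcal R\cup\{p\})-f(\mathcal R)$. The function $f$ is monotone and submodular if this quantity is nonnegative and nonincreasing in $\mathcal R$. All our utilities satisfy $f(\emptyset)=0$.

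**Lemma 3.1.** *Let $f$ be monotone and submodular. Order a set as $p_1,p_2,\dots$ and put $\omega(p_j)=\Delta_f(p_j\,|\,\{p_1,\dots,p_{j-1}\})$. Then $f(\mathcal B)\ge\omega(\mathcal B)$ for every subset $\mathcal B$, with equality for prefixes of the order.*

*Proof.* Add the elements of $\mathcal B$ in the given order. Each $p$ contributes at least $\omega(p)$, and exactly $\omega(p)$ if $\mathcal B$ is a prefix. $\square$

A base of a matroid is a maximal independent set. The rank function $\operatorname{rk}$ is monotone and submodular. We use the following standard fact.

**Lemma 3.2 (see [19]).** *Let $\mathcal S$ be a base, and suppose that no base obtained from it by exchanging one element has larger $\omega$-weight. Then $\mathcal S$ has maximum weight, and $|\mathcal S\cap\mathcal F|=\operatorname{rk}(\mathcal F)$ for every level set $\mathcal F=\{p:\omega(p)\ge\lambda\}$.*

Our hardness result rests on the next theorem.

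**Theorem 3.1 (Håstad [18]).** *Fix $\varepsilon\in(0,1/4)$. Given linear equations modulo 2, each on three distinct variables, it is NP-hard to distinguish whether a $1-\varepsilon$ fraction of them can be satisfied or at most a $1/2+\varepsilon$ fraction can.*

## 4 Problem Statement

The agents $\mathcal A=\{1,\dots,N\}$ have disjoint nonempty policy sets $\mathcal P_i$ whose union is $\mathcal P$. A *placement* contains one policy of each agent, so the placements are the bases of the partition matroid. In the first model we allow any matroid of rank $N$.

**Definition 4.1 (Local utility).** A utility $f$ is *$(\kappa,\eta)$-local in dimension $D$*, with $\kappa\ge1$ and $0\le\eta<1$, if it is a finite sum $f=\sum_{z\in\mathbb Z^D}f_z$ of monotone submodular functions with two properties.

- **Range.** If $f_z(\{p\})>0$ and $f_{z'}(\{p\})>0$, then $\|z-z'\|_\infty\le1$.
- **Saturation.** For each cell $z$, every $\mathcal R\in\mathcal I$ contains a set $\mathcal R_z$ with $|\mathcal R_z|\le\kappa$ and $f_z(\mathcal R_z)\ge(1-\eta)f_z(\mathcal R)$.

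We call $\mathcal R_z$ a *core* of $\mathcal R$ at $z$. The definition places no bound on the number of agents that can reach a cell, or on the distance between the policies of one agent.

To see what it covers, consider weighted targets in $\mathbb R^D$ and sensing regions of diameter at most $\rho$. Tile the space by half-open cubes of side $\rho$, and let $f_z$ be the utility collected from the targets in cube $z$. The range property then holds. Saturation holds in each of the following cases.

1. *Coverage by balls of any radii up to $\rho/2$, with at most $\mu$ sites per cube.* Keep the largest ball at each site of the $3^D$ nearest cubes. This gives $\kappa=3^D\mu$ and $\eta=0$ for arbitrary targets. The numerical example of [1] is of this kind.
2. *Each target is valued by the best sensor that observes it, with at most $\mu$ targets per cube.* Keep one sensor per target. This gives $\kappa=\mu$ and $\eta=0$ for arbitrary sites and shapes.
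3. *Independent detections, each of probability at least $\pi>0$ inside the sensing region, with at most $\mu$ targets per cube.* Keep up to $\lceil\ln(1/\eta)/\pi\rceil$ sensors per target. This gives $\kappa=\mu\lceil\ln(1/\eta)/\pi\rceil$ for any $\eta\in(0,1)$.

**Definition 4.2 (Disk coverage).** We are given a finite set $\mathcal X\subset\mathbb R^2$ of targets with weights $w(u)\ge0$. Each policy $p$ is a disk, and policies of different agents may be the same disk. The utility $f(\mathcal R)$ is the total weight of the targets in the union of the disks of $\mathcal R$. We seek a placement of maximum utility.

An instance of Definition 4.2 need not be local with any bounded $\kappa$.

## 5 Polynomial-Time Coalition Exchange Algorithms

### 5.1 An overview of coalition exchanges

Consider a coverage utility, a current placement $\mathcal S$ and an optimal placement $\mathcal O$. Let $W$ be the weight covered by both. Test each agent alone by moving it to its optimal policy. If no test improves the utility, then summing over the tests gives

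$$(\mathrm{OPT}-W)-f(\mathcal S)\le0 .$$

Since $W\le f(\mathcal S)$, this yields the ratio $1/2$. The weakness is that a target covered by both placements is charged when its current sensor leaves, and earns nothing when its optimal sensor arrives.

Now cut the field into blocks. For each block, move together all agents that serve it in $\mathcal S$ or in $\mathcal O$. Departure and arrival then occur in the same test, which recovers $W$. Each agent takes part in only two tests, one for each of its two locations. Up to boundary effects,

$$2\big[(\mathrm{OPT}-W)-f(\mathcal S)\big]+W\le0,$$

and this yields $2/3$.

### 5.2 Design and analysis for local utilities

> **Algorithm 1 (Bounded coalitions).** Parameters: an integer $b\ge1$ and $\varepsilon\in(0,1]$.
>
> 1. Let $\mathcal S$ be a base containing a feasible singleton of maximum utility.
> 2. While some base $\mathcal B$ satisfies $|\mathcal B\setminus\mathcal S|\le b$ and $f(\mathcal B)>(1+\frac{\varepsilon}{4N})f(\mathcal S)$, set $\mathcal S\leftarrow\mathcal B$.
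> 3. Return $\mathcal S$.

The argument of Section 5.1 pairs each current policy with the optimal policy of the same agent. A general matroid need not have a pairing under which all subsets can be exchanged. The next lemma replaces it. It is a weighted, two-sided relative of the partition exchange theorem of Greene and Magnanti [16].

**Lemma 5.1 (Two-sided exchange).** *Let the ground set of a matroid be the union of two disjoint bases $\mathcal S$ and $\mathcal O$, and let $\mathcal S$ be a maximum-weight base for weights $\omega\ge0$. Let $\mathcal S_1,\dots,\mathcal S_m\subseteq\mathcal S$ be disjoint, and let $\mathcal O_1,\dots,\mathcal O_m\subseteq\mathcal O$ be disjoint. Then there are bases $\mathcal B_1,\dots,\mathcal B_m$ with*

$$\mathcal O_j\subseteq\mathcal B_j,\qquad\mathcal S_j\cap\mathcal B_j=\emptyset,\qquad|\mathcal B_j\setminus\mathcal S|\le|\mathcal S_j|+|\mathcal O_j|,$$

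*and*

$$\sum_{j=1}^m\big(\omega(\mathcal S)-\omega(\mathcal B_j)\big)\le2\big(\omega(\mathcal S)-\omega(\mathcal O)\big).$$

**Theorem 5.1 (Guarantee of Algorithm 1).** *Let $f$ be $(\kappa,\eta)$-local in dimension $D$, and let $\mathcal I$ be any matroid. For an integer $q\ge2$, Algorithm 1 with $b=2\kappa(q-1)^D$ makes $n^{O(b)}/\varepsilon$ value and independence queries and returns a base with*

$$f(\mathcal S)\ \ge\ \frac{2-\eta}{3+\eta+D/q+\varepsilon}\ \mathrm{OPT}.$$

*In particular, for fixed $\kappa$ and $D$ and for $\eta=0$, every fixed ratio below $2/3$ is attainable in polynomial time.*

The algorithm does not need to know the grid or the terms $f_z$. The proofs of both results are in Appendix A.

### 5.3 Design and analysis for arbitrary disks

Without saturation, one disk may share its targets with arbitrarily many others, so the useful coalitions cannot be enumerated. We instead let one agent, the *leader*, change its policy, and optimize a randomized response of all the others.

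Progress is measured by a potential that also rewards repeated coverage. Put

$$a_1=1,\quad a_2=0.4016,\quad a_3=0.2436,\quad a_k=0.1716\,(3/4)^{k-4}\ \ (k\ge4),$$

$$\varphi(k)=a_1+\dots+a_k,\qquad\delta_k=a_k-a_{k+1},\qquad\gamma_k=\varphi(k)-ka_k,$$

with $\varphi(0)=0$. Both $a_k$ and $\delta_k$ are positive and decreasing, and $\varphi(k)\le2.3316$. If $k_u$ agents cover $u$ in the placement $\mathcal S=\{s_1,\dots,s_N\}$, we set

$$g(\mathcal S)=\sum_{u\in\mathcal X}w(u)\varphi(k_u).$$

Thus $f\le g\le2.3316f$.

Fix a leader $i$ and a policy $p\in\mathcal P_i$. Let $k'_u$ be the number of agents $j\ne i$ with $u\in s_j$, and let $c_u=\mathbb 1[u\in p]$. The *response program* $Q(\mathcal S,i,p)$ has a variable $x_{p'}\ge0$ for each $p'\notin\mathcal P_i$, the probability of switching to $p'$. It also has a variable $\ell_u\ge0$ for each target. The program is

$$
\begin{aligned}
\max\quad&\sum_{u}w(u)\,h_{k'_u,c_u}(\ell_u,r_u)\\
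\text{s.t.}\quad&y_j:=\sum_{p'\in\mathcal P_j}x_{p'}\le1\ \ (j\ne i),\qquad \ell_u\le\sum_{p'\ni u}x_{p'},\qquad r_u:=\sum_{j\ne i:\,u\in s_j}y_j,
\end{aligned}
$$

where

$$h_{k,c}(\ell,r)=\varphi(k+c)+a_{k+c+1}\,\ell-\tfrac12\delta_{k+1}\,\ell^2-a_{k+c}\,r-\gamma_k\,(r/k)^2 .\tag{2}$$

When $k=0$ we have $r=0$, and the last two terms are omitted. The variables $\ell_u$ and $r_u$ account for arrivals at $u$ and departures from $u$. The objective is a concave quadratic, so the program can be solved exactly in polynomial time [20].

**Lemma 5.2 (Rounding a response).** *From any feasible point of $Q(\mathcal S,i,p)$ one can compute, in deterministic polynomial time, a placement whose potential is at least the value of that point.*

> **Algorithm 2 (Leader and response).**
>
> 1. Let each agent choose a policy of maximum individual utility, and call the result $\mathcal S$.
> 2. While some program $Q(\mathcal S,i,p)$ has optimal value above $(1+10^{-5}/N)\,g(\mathcal S)$, round its solution by Lemma 5.2 and replace $\mathcal S$ by the result.
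> 3. Return $\mathcal S$.

**Theorem 5.2 (Guarantee of Algorithm 2).** *On every disk coverage instance (Definition 4.2), Algorithm 2 runs in deterministic polynomial time and returns a placement with*

$$f(\mathcal S)\ge0.633\ \mathrm{OPT}.$$

The proofs are in Appendix A. They use geometry only through Lemma B.1, which Raman and Ray [22] establish for all non-piercing regions. The theorem therefore also holds for such regions, including pseudo-disks, when the targets in each region are listed.

### 5.4 Limits and network implementation

**Proposition 5.1.** *For every $b$ and every $\varepsilon>0$ there is a disk coverage instance, with equal radii and two sites per agent, that is $(3,0)$-local in dimension 2 and has the following property. Some placement $\mathcal S$ cannot be improved by any coalition of at most $b$ agents, yet $f(\mathcal S)\le(2/3+\varepsilon)\mathrm{OPT}$.*

**Proposition 5.2.** *For every $\varepsilon>0$, approximating disk coverage within $15/16+\varepsilon$ is NP-hard. This holds with unit weights, two distinct radii, and all sites and targets on a line.*

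Proposition 5.1 is proved by the example in Section 6. Proposition 5.2 is proved in Appendix A by a geometric realization of a gadget of Chakrabarty and Goel [17].

**Remark 5.1 (Implementation over a network).** Suppose that the agents communicate over a connected graph $\mathcal G$. After $d(\mathcal G)$ rounds of forwarding, all of them hold all policy lists. Both algorithms are deterministic, so with a common tie-breaking rule the agents then compute the same placement. They can also divide the search and select each improving move by $d(\mathcal G)$ rounds of maximum consensus. Unlike the method of [1], either implementation discloses the full lists. Algorithm 2 also uses the map of targets.

## 6 Numerical Example

We evaluate one family of instances exactly. Fix an even integer $L\ge2$. Take an $L^2$-regular graph with no cycle of length at most $b$, which exists by [23]. Orient it so that each vertex has $L^2/2$ incoming and $L^2/2$ outgoing arcs.

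For each vertex, place an $L\times L$ board of integer points in the plane, far from the other boards, and color it like a chessboard. Each arc is an agent with sensing radius $1/2$. Its two sites are a black point on the board of its tail and a white point on the board of its head. Each point is assigned to exactly one agent.

Put a target of weight 2 on every white point. Around every black point put four targets of weight 1, at distance $1/2$ in the axis directions. A half-open unit grid square holds at most three targets, so the utility is $(3,0)$-local.

Let $\mathcal S$ use all black sites and $\mathcal O$ all white sites. On each board, $\mathcal S$ collects $2L^2$, while $\mathcal O$ collects $L^2+2L(L-1)$.

| $L$ | 4 | 10 | 100 |
|---|---|---|---|
| $f(\mathcal S)$ per board | 32 | 200 | 20000 |
| $f(\mathcal O)$ per board | 40 | 280 | 29800 |
| ratio | 0.800 | 0.714 | 0.671 |

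Suppose that $m$ agents switch from black to white, where $1\le m\le b$. The utility changes by $-4m+2m+J$, where $J$ counts the adjacent pairs of a vacated black point and an occupied white point.

A board with $\nu\ge1$ affected points has at most $\nu-1$ horizontal and $\nu-1$ vertical such pairs. There are $2m$ affected points in all. They lie on at least $m+1$ boards, because the $m$ arcs form a forest. Hence $J\le2(m-1)$, and the utility strictly decreases. Since $f(\mathcal S)/f(\mathcal O)=2L/(3L-2)$ tends to $2/3$, Proposition 5.1 follows.

## 7 Conclusion

The ratio $1-1/\mathrm e$ can be exceeded for heterogeneous sensor teams. For local utilities with bounded saturation, coalitions of constant size come arbitrarily close to $2/3$ under every matroid constraint. For unrestricted planar disks with one disk per agent, the best polynomial-time ratio is at least $0.633$ and, unless P = NP, at most $15/16$.

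We have not determined the optimal ratio in either model, and the exponent in the running time of Algorithm 1 is large. It remains open whether $2/3$ is attainable for unrestricted disks, and whether these guarantees can be reached while most policies stay undisclosed.

## Appendix A: Proofs of the Results in Section 5

### Proof of Lemma 5.1

Order the ground set by nonincreasing weight, breaking ties in favor of $\mathcal S$. By Lemma 3.2, each element of $\mathcal O$ is spanned by the elements of $\mathcal S$ that precede it. Consequently no element of $\mathcal S$ is spanned by its predecessors.

To construct $\mathcal B_j$, start from $\mathcal O_j$. Scan the elements outside $\mathcal S_j$ in order, and add each one that preserves independence. The result is a base, because all of $\mathcal O$ is scanned. It contains $\mathcal O_j$ and avoids $\mathcal S_j$.

*Size.* Let $\mathcal Y=\mathcal B_j\setminus(\mathcal S\cup\mathcal O_j)$. Suppose that $(\mathcal S\setminus\mathcal S_j)\cup\mathcal Y$ contains a circuit, and consider its last element. This element is spanned by predecessors outside $\mathcal S_j$. It cannot lie in $\mathcal S$, by the first paragraph. It cannot lie in $\mathcal Y$, because the scan would have rejected it. So the set is independent, and $|\mathcal Y|\le|\mathcal S_j|$. This proves the size bound.

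*Weight.* Fix $\lambda>0$ and let $\mathcal F=\{p:\omega(p)\ge\lambda\}$. The construction gives

$$|\mathcal B_j\cap\mathcal F|=\operatorname{rk}\big((\mathcal F\setminus\mathcal S_j)\cup\mathcal O_j\big)-|\mathcal O_j\setminus\mathcal F|.$$

Adding $\mathcal O_j$ raises the rank of $\mathcal F\setminus\mathcal S_j$ at least as much as it raises the rank of $\mathcal F$. Since $|\mathcal S\cap\mathcal F|=\operatorname{rk}(\mathcal F)$, we obtain

$$|\mathcal S\cap\mathcal F|-|\mathcal B_j\cap\mathcal F|\le\Big[\operatorname{rk}(\mathcal F)-\operatorname{rk}(\mathcal F\setminus\mathcal S_j)\Big]+\Big[|\mathcal O_j\setminus\mathcal F|-\operatorname{rk}(\mathcal F\cup\mathcal O_j)+\operatorname{rk}(\mathcal F)\Big].\tag{3}$$

By submodularity and the disjointness of the $\mathcal S_j$, the first brackets sum to at most

$$\operatorname{rk}(\mathcal F)-\operatorname{rk}(\mathcal F\setminus\mathcal S)=|\mathcal S\cap\mathcal F|-|\mathcal O\cap\mathcal F|.$$

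The second bracket is nonnegative for every subset of $\mathcal O$. We may therefore add a term for $\mathcal O\setminus\bigcup_j\mathcal O_j$, so that the sets partition $\mathcal O$. Rank increments over $\mathcal F$ are subadditive, so the second brackets sum to at most

$$|\mathcal O\setminus\mathcal F|-\operatorname{rk}(\mathcal F\cup\mathcal O)+\operatorname{rk}(\mathcal F)=|\mathcal S\cap\mathcal F|-|\mathcal O\cap\mathcal F|.$$

Sum (3) over $j$ and integrate over $\lambda\in(0,\infty)$. This gives the weight bound. $\square$

### Proof of Theorem 5.1

The initial utility is at least $\mathrm{OPT}/N$. Hence there are $O(\varepsilon^{-1}N\log(2N))$ iterations, each with $n^{O(b)}$ queries.

Let $\mathcal S$ be the output, let $\mathcal O$ be an optimal base, and put $\tau=\varepsilon f(\mathcal S)/(4N)$. We work on the disjoint union $\mathcal E$ of $\mathcal S$ and $\mathcal O$. Two copies of the same policy are parallel in the matroid, and utilities are evaluated on the underlying policies. The stopping rule gives

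$$f(\mathcal B)-f(\mathcal S)\le\tau\quad\text{for every base }\mathcal B\subseteq\mathcal E\text{ with }|\mathcal B\setminus\mathcal S|\le b.\tag{4}$$

*Step 1: linear lower bounds.* For each cell $z$ choose cores $\mathcal S_z\subseteq\mathcal S$ and $\mathcal O_z\subseteq\mathcal O$. Delete from them every policy with $f_z(\{p\})=0$, which does not change their values.

Order $\mathcal E$ with $\mathcal S_z$ first, then the rest of $\mathcal S$, then $\mathcal O$. Let $\omega_z$ be the weights of Lemma 3.1 for $f_z$ in this order, and put $\omega=\sum_z\omega_z$. Then $f_z(\mathcal B)\ge\omega_z(\mathcal B)$ for all $\mathcal B\subseteq\mathcal E$, and

$$\omega(\mathcal S)=f(\mathcal S),\qquad\omega(\mathcal O)=f(\mathcal E)-f(\mathcal S).\tag{5}$$

Suppose that $\mathcal B$ contains $\mathcal O_z$ and avoids $\mathcal S_z$. Then $f_z(\mathcal B)\ge(1-\eta)f_z(\mathcal O)$, while

$$\omega_z(\mathcal B)\le f_z(\mathcal E)-f_z(\mathcal S_z)\le f_z(\mathcal E)-(1-\eta)f_z(\mathcal S).$$

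For such $\mathcal B$ we therefore have

$$f_z(\mathcal B)-\omega_z(\mathcal B)\ \ge\ \sigma_z:=(1-\eta)\big(f_z(\mathcal O)+f_z(\mathcal S)\big)-f_z(\mathcal E).\tag{6}$$

Monotonicity gives $\sigma_z\le f_z(\mathcal S)$.

*Step 2: blocks.* For $\alpha\in\{0,\dots,q-1\}$, discard the cells that have a coordinate congruent to $\alpha$ modulo $q$. Each cell is discarded for at most $D$ values of $\alpha$. Fix an $\alpha$ for which the discarded cells carry at most $(D/q)f(\mathcal S)$ of the utility of $\mathcal S$. Then

$$\sum_{z\text{ kept}}\sigma_z\ge(1-\eta)\big(f(\mathcal O)+f(\mathcal S)\big)-f(\mathcal E)-\frac Dq f(\mathcal S).\tag{7}$$

The kept cells form blocks of $(q-1)^D$ cells, and cells of different blocks differ by at least 2 in some coordinate. For a block $C$, let $\mathcal S_C=\bigcup_{z\in C}\mathcal S_z$ and $\mathcal O_C=\bigcup_{z\in C}\mathcal O_z$. By the range property, the sets $\mathcal S_C$ are disjoint, and so are the sets $\mathcal O_C$. Also $|\mathcal S_C|+|\mathcal O_C|\le b$.

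At most $2N$ blocks have $\mathcal S_C\cup\mathcal O_C\ne\emptyset$, and we call these *active*. In any other block, (6) with $\mathcal B=\mathcal S$ shows that $\sigma_z\le0$.

*Step 3: exchanges.* Let $\tilde\omega$ equal $\omega+\tau$ on $\mathcal S$ and $\omega$ on $\mathcal O$. If exchanging $s\in\mathcal S$ for $o\in\mathcal O$ gives a base $\mathcal B$, then

$$\omega(o)-\omega(s)\le f(\mathcal B)-f(\mathcal S)\le\tau.$$

By Lemma 3.2, $\mathcal S$ is a base of maximum $\tilde\omega$-weight.

Apply Lemma 5.1 with weights $\tilde\omega$ to the active blocks, obtaining bases $\mathcal B_C$. Use (6) for the cells of $C$ and $f_z\ge\omega_z$ for all other cells. Together with (4), this gives

$$\tau\ \ge\ \sum_{z\in C}\sigma_z+\omega(\mathcal B_C)-\omega(\mathcal S)\ \ge\ \sum_{z\in C}\sigma_z-\big(\tilde\omega(\mathcal S)-\tilde\omega(\mathcal B_C)\big).$$

Summing over the active blocks and using Lemma 5.1 and (5), we find

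$$\sum_{z\text{ kept}}\sigma_z\le2N\tau+2\big(\tilde\omega(\mathcal S)-\tilde\omega(\mathcal O)\big)=4N\tau+4f(\mathcal S)-2f(\mathcal E).$$

Comparison with (7) yields

$$(1-\eta)f(\mathcal O)+f(\mathcal E)\le(3+\eta+D/q+\varepsilon)f(\mathcal S).$$

The theorem follows from $f(\mathcal E)\ge f(\mathcal O)=\mathrm{OPT}$. $\square$

### Proof of Lemma 5.2

Give the leader the policy $p$. Independently, let each agent $j\ne i$ switch to $p'\in\mathcal P_j$ with probability $x_{p'}$, and stay with probability $1-y_j$. A switch to $s_j$ itself counts as a departure followed by an arrival.

Fix a target $u$ and write $k=k'_u$ and $K=k+c_u$. Let $M$ be the number of departures from $u$ and $A$ the number of arrivals. Thin the arrivals independently to obtain a count $A'\le A$ with mean $\ell_u$. Since $\varphi$ is increasing and concave,

$$\varphi(K-M+A)\ge\varphi(K)+\big[\varphi(K+A')-\varphi(K)\big]-\big[\varphi(K)-\varphi(K-M)\big].$$

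Both $A'$ and $M$ are sums of independent indicators. Thus $\mathbb E\binom{A'}2\le\ell_u^2/2$. The sum $M$ has $k$ terms and mean $r_u$, so for $k\ge1$ the Cauchy–Schwarz inequality gives $\mathbb E\binom M2\le\binom k2(r_u/k)^2$.

By Lemma B.2, the expectation of the right-hand side is at least $h_{k,c_u}(\ell_u,r_u)$. The expected potential is therefore at least the value of the feasible point.

The final count at each target is a sum of independent indicators, one per agent, and its distribution can be computed by convolution. We can thus fix the agents' choices one at a time without decreasing the conditional expectation of $g$. $\square$

### Proof of Theorem 5.2

Initially $g\ge\mathrm{OPT}/N$, and always $g\le2.3316\,\mathrm{OPT}$. Hence there are $O(N\log(2N))$ iterations, each solving at most $n$ concave quadratic programs.

Let $\mathcal S=\{s_1,\dots,s_N\}$ be the output and $\mathcal O=\{o_1,\dots,o_N\}$ an optimal placement. Put $t=1/25$.

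*Step 1: followers and owners.* Apply Lemma B.1 to these $2N$ labeled disks, and keep only the edges between $\mathcal S$ and $\mathcal O$. The result is a planar bipartite graph. By connectedness, every target covered by both placements lies in both ends of some edge.

Form a simple graph on the agents by joining $i\ne j$ whenever $o_is_j$ or $o_js_i$ is an edge. Any $m$ agents have $2m$ disks, which span at most $4m$ edges of the planar bipartite graph. By Hall's theorem, the agent graph has an orientation in which every out-degree $n_j$ is at most 4. Let $\mathcal L_i=\{j:j\to i\}$ be the *followers* of $i$.

Assign an *owner* to each target $u$ covered by $\mathcal O$. If $\mathcal S$ also covers $u$, choose an edge $o_is_j$ with $u\in o_i\cap s_j$ and let $i$ be the owner. Otherwise choose any $i$ with $u\in o_i$.

*Step 2: test points.* For each $i$ we use two feasible points of $Q(\mathcal S,i,o_i)$.

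- The first has multiplier 1. It sets $x_{o_j}=t$ for $j\in\mathcal L_i$, and $\ell_u=t$ when the owner of $u$ lies in $\mathcal L_i$. All its other variables are zero.
- The second is the zero point, with multiplier $t(4-n_i)$.

Let $\Sigma$ be the sum over all test points, with these multipliers, of the objective value minus $g(\mathcal S)$. The multipliers total at most $(1+4t)N$, so the stopping rule gives

$$\Sigma\le1.16\cdot10^{-5}g(\mathcal S)\le10^{-4}f(\mathcal S).\tag{8}$$

Write $\Sigma=\sum_uw(u)\Sigma_u$. For $\ell\le1$, formula (2) gives

$$h_{k,1}(\ell,r)-h_{k,0}(\ell,r)\ge a_{k+1}-\delta_{k+1}\ell\ge0.$$

When bounding $\Sigma_u$ from below, we may therefore take $c_u=1$ only if the leader owns $u$.

*Step 3: the contribution of one target.* Fix $u$. Let $\mathcal K=\{j:u\in s_j\}$ and $k=|\mathcal K|$, and let $v$ be the owner of $u$, if there is one. Put $m_i=|\mathcal K\cap\mathcal L_i|$ and $\lambda_i=\mathbb 1[v\in\mathcal L_i]$. If $u$ has no owner, all indicators involving $v$ are zero. Terms with a vanishing indicator or with $m_i=0$ are omitted below.

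The orientation gives

$$\sum_{i\in\mathcal A}m_i\le4k,\qquad\sum_{i\in\mathcal K}m_i\le\binom k2,\qquad\sum_{i\in\mathcal A}\lambda_i\le4.\tag{9}$$

At the first test point of leader $i$, we have $\ell_u=t\lambda_i$, $r_u=tm_i$ and $k'_u=k-\mathbb 1[i\in\mathcal K]$.

We first bound the last term of (2). Let $\bar\gamma_1=0$, and for $k\ge2$ let

$$\bar\gamma_k=\max\Big\{\gamma_k,\ \frac{k}{k-1}\gamma_{k-1}\Big\}.$$

For $k\ge1$, the inequality $m_i\le k'_u$ shows that the loss from this term is at most $t^2m_i\bar\gamma_k/k$. By (9), these losses total at most $4t^2\bar\gamma_k$.

The remaining terms of (2), minus $\varphi(k)$, equal

$$\big(\mathbb 1[i=v]+t\lambda_i\big)a_{k+1}-\big(\mathbb 1[i\in\mathcal K]+tm_i\big)a_k-\tfrac12t^2\lambda_i\delta_{k+1}+\xi_i.\tag{10}$$

The correction $\xi_i$ is found by direct substitution. With

$$\beta_k=t\delta_k-\tfrac12t^2(\delta_k-\delta_{k+1})\in[0,\,t\delta_k],$$

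its values are as follows.

| leader $i$ | $\xi_i$ |
|---|---|
| $i\notin\mathcal K$, $i\ne v$ | $0$ |
| $i\in\mathcal K$, $i\ne v$ | $\lambda_i\beta_k-tm_i\delta_{k-1}$ |
| $i=v\notin\mathcal K$ | $tm_i\delta_k$ |
| $i=v\in\mathcal K$ | $\delta_k$ |

The zero point of leader $i$ contributes at least $\mathbb 1[i=v]a_{k+1}-\mathbb 1[i\in\mathcal K]a_k$, times its multiplier.

Each agent $j$ occurs with weight 1 as a leader, $tn_j$ as a follower, and $t(4-n_j)$ at its zero point. These weights add up to $1+4t$. Hence the first two terms of (10), together with the zero points, total at least

$$(1+4t)\big(\mathbb 1[u\text{ has an owner}]\,a_{k+1}-ka_k\big).$$

By (9), the third term of (10) loses at most $2t^2\delta_{k+1}$ in total, and nothing if $u$ has no owner. The negative terms in the table lose at most $t\binom k2\delta_{k-1}$.

If $u$ has an owner and $k\ge1$, then the positive terms in the table total at least $\beta_k$. For $v\in\mathcal K$, this is the last row. Otherwise Step 1 joins $v$ to some $j\in\mathcal K$. Then either $j\in\mathcal L_v$ and the third row applies with $m_v\ge1$, or $v\in\mathcal L_j$ and the second row applies with $\lambda_j=1$.

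Put $P_1=0$ and $P_k=t\binom k2\delta_{k-1}+4t^2\bar\gamma_k$ for $k\ge2$. For $k\ge1$ define

$$U_k=(1+4t)(ka_k-a_{k+1})+2t^2\delta_{k+1}-\beta_k+P_k .$$

We have shown that

$$
\Sigma_u\ge
\begin{cases}
1+4t-2t^2\delta_1&\text{if only }\mathcal O\text{ covers }u,\\
-U_k&\text{if both placements cover }u,\\
-(1+4t)ka_k-P_k&\text{if only }\mathcal S\text{ covers }u,
\end{cases}
\tag{11}
$$

and $\Sigma_u=0$ if neither placement covers $u$.

*Step 4: evaluation.* In the following table the last two columns are rounded up.

| $k$ | $ka_k-a_{k+1}$ | $\delta_k$ | $\bar\gamma_k$ | $P_k$ | $U_k$ |
|---|---|---|---|---|---|
| 1 | 0.5984 | 0.5984 | 0 | 0 | 0.67107 |
| 2 | 0.5596 | 0.158 | 0.5984 | 0.02777 | 0.67089 |
| 3 | 0.5592 | 0.072 | 0.9144 | 0.02482 | 0.67077 |
| 4 | 0.5577 | 0.0429 | 1.2192 | 0.02509 | 0.67042 |
| 5 | 0.546975 | 0.032175 | 1.413 | 0.02621 | 0.65950 |

Now let $k\ge6$. The quantity $ka_k-a_{k+1}=(k-\frac34)a_k$ is decreasing and at most $0.507$. The quantity $\binom k2\delta_{k-1}$ is largest at $k=7$ and $k=8$, where it is also at most $0.507$. Moreover $\bar\gamma_k\le\frac65\cdot2.3316<2.8$ and $2t^2\delta_{k+1}\le\beta_k$. Hence $P_k<0.039$ and $U_k<0.63$.

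Thus $U_k\le0.6711$ for every $k\ge1$. The first case of (11) exceeds $1.158$. The third is at least $-1.2$, because $ka_k\le1$. In every case,

$$\Sigma_u\ge1.158\cdot\mathbb 1[\mathcal O\text{ covers }u]-1.8291\cdot\mathbb 1[\mathcal S\text{ covers }u].$$

Multiply by $w(u)$, sum over the targets and apply (8). This gives $1.158\,\mathrm{OPT}\le1.8292\,f(\mathcal S)$, and $1.158/1.8292>0.633$. $\square$

### Proof of Proposition 5.2

Take a system of $m$ equations as in Theorem 3.1. For each variable $y$ and each value $\alpha\in\{0,1\}$, create a cluster $(y,\alpha)$ of unit-weight targets at consecutive integers. The cluster has four targets reserved for each equation that contains $y$.

Choose a radius large enough to cover any cluster from its midpoint. Space the clusters so that such a disk reaches no other cluster. Each variable $y$ has an agent of this radius, whose two sites are the midpoints of its clusters.

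For each equation, consider the four assignments $\psi$ of its three variables that violate it. For each such $\psi$, create three agents of radius $1/3$. Their sites are the twelve targets reserved for this equation in the three clusters $(y,\psi_y)$.

A choice of sites for the large agents defines an assignment $\sigma$, where the agent of $y$ covers $(y,\sigma_y)$. The large agents cover 12 of the 24 targets of each equation. A small agent of type $\psi$ is useful in the cluster $(y,\psi_y)$ only if $\psi_y\ne\sigma_y$.

If $\sigma$ violates the equation, then the three agents whose type agrees with $\sigma$ are useless. At most 21 of its targets are covered.

If $\sigma$ satisfies the equation, then three of the types differ from $\sigma$ in one variable each, and the fourth differs in all three. Send the agents of the first three types to their respective uncovered clusters. Send one agent of the fourth type to each of those clusters. All 24 targets are then covered.

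The two cases of Theorem 3.1 therefore give $\mathrm{OPT}\ge24(1-\varepsilon)m$ and $\mathrm{OPT}\le(22.5+3\varepsilon)m$. The ratio of these bounds tends to $15/16$ as $\varepsilon\to0$. $\square$

## Appendix B: Auxiliary Results

The first lemma is known [22]. We include the short argument for disks, which follows [21].

**Lemma B.1.** *For a finite labeled family of disks and a finite set of targets, there is a planar graph on the disks in which, for each target, the disks containing it induce a connected subgraph.*

*Proof.* Enlarge the disks slightly and perturb them into general position, without changing which targets they contain.

First consider only the disks that are not contained in another. For such a disk $p$, with center $c_p$ and radius $\rho_p$, put $d_p(z)=\|z-c_p\|-\rho_p$. Its Voronoi cell is the set where $d_p$ is smallest among these functions. The cell contains $c_p$ and is star-shaped about it. Hence the graph that joins disks whose cells share a boundary arc is planar.

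Let $u\in p$ be a target, and walk along the segment from $c_p$ to $u$. If a point $z$ of the segment lies in the cell of $p'$, then

$$d_{p'}(u)\le d_{p'}(z)+\|z-u\|\le d_p(z)+\|z-u\|=d_p(u)\le0,$$

so $u\in p'$. The walk thus connects $p$, through disks containing $u$, to the disk whose cell contains $u$.

Finally, attach every remaining disk as a leaf to a maximal disk that contains it. This preserves planarity and the required connectedness. $\square$

**Lemma B.2.** *Let $K\in\{k,k+1\}$. For integers $A\ge0$ and $1\le M\le k$,*

$$\varphi(K+A)-\varphi(K)\ge Aa_{K+1}-\binom A2\delta_{k+1},\qquad\varphi(K)-\varphi(K-M)\le Ma_K+\gamma_k\binom M2\Big/\binom k2 .$$

*The first inequality also holds for $k=0$, and the last term of the second is read as zero when $k=1$.*

*Proof.* Since $\delta_j$ is decreasing, $a_{K+1+j}\ge a_{K+1}-j\delta_{k+1}$. Summing over $0\le j<A$ gives the first inequality.

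For the same reason, $a_{K-j}-a_K\le a_{k-j}-a_k$ for $0\le j<k$. Therefore

$$\varphi(K)-\varphi(K-M)\le Ma_K+\sum_{j=1}^{M-1}(a_{k-j}-a_k).$$

This settles the case $M=1$. The ratio $(a_{k-j}-a_k)/j$ is nondecreasing in $j$. For $M\ge2$, its average with weights $j$ over $1\le j<M$ is thus at most its average over $1\le j<k$. The latter equals $\gamma_k/\binom k2$, and the weights in the former total $\binom M2$. This gives the second inequality. $\square$
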